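# On confidence bounds for Monetary Unit Sampling without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Monetary Unit Sampling without replacement, a sample of fixed size is drawn with prescribed unequal inclusion probabilities, and an upper confidence bound for the total overstatement is reported. We prove finite-sample guarantees for such bounds when the sample follows Sampford's design, each overstatement lies between zero and the book value, and the confidence level is at least 95%. The population size, the sample size and the positive inclusion probabilities are arbitrary. Under these conditions the Stringer bound with Poisson factors has at least its nominal coverage, and so does a simpler bound that never exceeds it. A second closed-form bound, valid jointly with the first, retains the finite population correction. Its margin is asymptotically that of the normal approximation whenever Hájek's variance, measured in squared sampling intervals, tends to infinity.

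*Keywords:* Monetary Unit Sampling; Stringer bound; Sampford sampling; Horvitz–Thompson estimator; Stein's method

## 1. Monetary Unit Sampling without replacement

An account consists of $N$ units. Unit $i$ has a known book value $X_i>0$ and an unknown overstatement $Y_i\in[0,X_i]$. In Monetary Unit Sampling (MUS), a fixed number of distinct units is audited, with inclusion probabilities $\pi_i$ as nearly proportional to $X_i$ as possible. Carrizosa [4] compares the usual capping rule for $\pi$ with the solution of a quadratic program, and closes by asking about the quality of the resulting estimation. We address the form of this question that matters in an audit: what can be guaranteed about the total overstatement?

Any positive $\pi$ is allowed. Units with $\pi_i=1$ are audited with certainty and set aside, so we assume
$$0<\pi_i<1,\qquad \sum_{i=1}^N\pi_i=n,\qquad c_i:=1-\pi_i .$$
The sample $S$ follows Sampford's design [13],
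$$P(S)\ \propto\ d_S\prod_{i\in S}\frac{\pi_i}{c_i},\qquad |S|=n,\qquad d_S=\sum_{i\in S}c_i, \tag{1}$$
whose inclusion probabilities are exactly $\pi_i$. For equal $\pi_i$ this is simple random sampling. Put
$$I=\max_i\frac{X_i}{\pi_i},\qquad z_i=\frac{Y_i}{I\pi_i}\in[0,1],\qquad \mu=\sum_{i=1}^N\pi_iz_i,\qquad \hat\mu=\sum_{i\in S}z_i .$$
The total overstatement is $I\mu$, and $I\hat\mu$ is its Horvitz–Thompson estimator. Under the capping rule, $I$ is the sampling interval and $z_i=Y_i/X_i$ is the *taint* of unit $i$.

Let $\lambda(v)$, for $v\ge0$, be the $(1-\alpha)$-quantile of the gamma law with shape $v+1$ and scale 1. At integer arguments these are the Poisson confidence factors of audit tables. If $z_{(1)}\ge\dots\ge z_{(n)}$ are the sampled values, Stringer's bound [16] for $\mu$ is
$$U_{\rm St}=\lambda(0)+\sum_{j=1}^n\big(\lambda(j)-\lambda(j-1)\big)z_{(j)} .$$

The classical analyses of this bound assume independent draws; see [3,12]. For independent observations, Vlassis and Thomas [17] recently proved the validity of Gaffke's bound [7], which is also asymptotically efficient [10]. Related nonasymptotic intervals for finite population means appear in [9,11]. For unequal probabilities without replacement there are limit theorems [1,8], Bernstein-type inequalities [2], and confidence sequences for draw-by-draw weighted sampling [14]. We know of no earlier bound for a fixed-size design with arbitrary prescribed $\pi$ that combines finite-sample validity with the asymptotic margin of the normal approximation. Nor do we know of a coverage guarantee for $U_{\rm St}$ with general taints in that setting.

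Let $r$ be the standard normal $(1-\alpha)$-quantile, and write
$$F(v)=\lambda(v)-v,\qquad \bar z=\frac1{d_S}\sum_{i\in S}c_iz_i,\qquad \hat V=\sum_{i\in S}c_i(z_i-\bar z)^2 .$$
Up to the factor $n/(n-1)$, $\hat V$ is Hájek's variance estimator.

**Theorem 1.** *Let $S$ follow (1), let $z\in[0,1]^N$ and $0<\alpha\le0.05$, and put $T=\mu-\hat\mu$. With probability at least $1-\alpha$, both of the following hold:*
$$T\le F\Big(\sum_{i\in S}z_i^2\Big), \tag{2}$$
$$T\le F\Big(\hat V+\frac{T^2}{d_S}\Big)+2\Big(\bar z+\frac{T}{d_S}\Big). \tag{3}$$

These inequalities give explicit bounds. With $K=2+\log(1/\alpha)$ and $\nu=1-r^2/d_S$, define
$$U_Q=\hat\mu+F\Big(\sum_{i\in S}z_i^2\Big),\qquad U_H=\hat\mu+\frac{K+r\sqrt{\nu\hat V+K^2/d_S}}{\nu},$$
where $U_H=\infty$ if $\nu\le0$. Hájek's variance is
$$\sigma^2=\sum_{i=1}^N\pi_ic_i(z_i-\tilde z)^2,\qquad \tilde z=\frac1d\sum_{i=1}^N\pi_ic_iz_i,\qquad d=\sum_{i=1}^N\pi_ic_i .$$

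**Theorem 2.** *Under the assumptions of Theorem 1:*

1. *$U_Q\le U_{\rm St}$ for every sample.*
2. *$P(\mu\le\min\{U_Q,U_H\})\ge1-\alpha$. In particular, $P(\mu\le U_{\rm St})\ge1-\alpha$.*
3. *For fixed $\alpha$, along any sequence of populations and designs (1) with $\sigma\to\infty$,*
$$\frac{U_H-\hat\mu}{\sqrt{\operatorname{Var}\hat\mu}}\to r\ \text{ in probability},\qquad P(\mu\le U_H)\to1-\alpha .$$

For example, suppose four taints of $1/2$ and no other errors are found. At 95% confidence, $U_{\rm St}=6.07$ and $U_Q=5.74$.

Section 2 constructs a test that is valid at every level. Section 3 studies $F$, and Section 4 derives both theorems.

## 2. A finite-sample test

For a set $D$ of $n-1$ or $n$ units, put
$$d_D=\sum_{j\notin D}\pi_j,\qquad m_D=\frac1{d_D}\sum_{j\notin D}\pi_jz_j,\qquad T_D=\sum_{j\in D}c_j(m_D-z_j).$$
For a sample $S$, this $d_S$ agrees with (1). Moreover, $T_S=\mu-\hat\mu$ and $m_S=\bar z+T_S/d_S$.

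Given $S$, write $x_j=m_S-z_j$. For $i\in S$, let $R=S\setminus i$ and $\varepsilon_i=\pi_i/d_R\in(0,1)$. Direct calculation gives
$$d_R=d_S+\pi_i=1+\sum_{j\in R}c_j,\qquad m_R=m_S-\varepsilon_ix_i,\qquad T_R=T_S-(1-\varepsilon_i)x_i . \tag{4}$$

The design enters only through the following identity. Its case $h\equiv1$ is Sampford's result on inclusion probabilities.

**Proposition 1.** *For any $z\in\mathbb R^N$ and any real function $h$ on sets of $n-1$ units,*
$$E\sum_{i\in S}c_ix_i\,h(S\setminus i)=0 .$$

**Proof.** Fix $R$. For $S=R\cup i$ we have $d_Sx_i=d_R(m_R-z_i)$. By (1), the coefficient of $h(R)$ is therefore a multiple of $\sum_{i\notin R}\pi_i(m_R-z_i)=0$. □

As in Stein's method [5], we now choose $h$ so that this sum controls an indicator. Our choice is the minimum of two functions, like the solution of the normal Stein equation for a half-line. The integrals defining them are related to Kaplan's mixture martingale; see [15].

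For the rest of this section assume $z\in[0,1)^N$. Define
$$\ell(u)=\begin{cases}\log(1+u),&-1<u\le0,\\ 1-e^{-u},&u\ge0,\end{cases}\qquad g(\rho)=e^{\ell(\rho-1)} .$$
The function $g$ is increasing, $g(1)=1$, and $g(\rho)/\rho$ is nonincreasing. For a set $D$ and $m\in[0,1)$, let $T(m)=\sum_{j\in D}c_j(m-z_j)$ and
$$B(D,m)=\int_0^1\prod_{j\in D}g\Big(\frac{1-sz_j}{1-sm}\Big)^{c_j}\frac{ds}{1-sm},$$
$$A(D,m)=\int_0^\infty\prod_{j\in D}\big(1-t(m-z_j)\big)_+^{c_j}\,dt+\frac{m}{e\,T(m)^2}.$$
If $T(m)\le0$, set $A(D,m)=\infty$ instead. If $T(m)>0$, then $A$ is finite, since its integrand is at most $e^{-tT(m)}$.

The function $B$ is finite, positive and increasing in $m$. The function $A$ is nonincreasing in $m$, because $T(m)$ and $T(m)/m$ are nondecreasing. We abbreviate $A(D)=A(D,m_D)$ and $B(D)=B(D,m_D)$.

**Proposition 2.** *For every sample $S$:*

1. *If $x_i>0$, then $A(S\setminus i)\ge A(S)$ and $B(S\setminus i)\le B(S)$. If $x_i<0$, both inequalities are reversed.*
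2. *$\sum_{i\in S}c_ix_iB(S\setminus i)\ge-1$.*
3. *If $T_S>0$, then $\sum_{i\in S}c_ix_iA(S\setminus i)\ge1$.*

**Proof.** Write $m=m_S$, $T=T_S$ and $R=S\setminus i$.

*Part 1.* If $x_i>0$, deleting $i$ lowers $m$. It also removes a factor at least 1 from the integrand of $B$, and a factor at most 1 from that of $A$. The opposite happens if $x_i<0$. So both integrals move as claimed, and the cases with $A=\infty$ follow from (4).

If $T,T_R>0$, then
$$m_RT-mT_R=x_i\,\frac{d_Sm-\pi_iT}{d_R},\qquad d_Sm\ge T .$$
Hence both $m_R/T_R-m/T$ and $1/T_R-1/T$ have the sign of $x_i$. This gives
$$x_i\Big(\frac{m_R}{T_R^2}-\frac m{T^2}\Big)\ge0, \tag{5}$$
which completes Part 1.

*Part 2.* Put $u_j=sx_j/(1-sm)$ and $W(s)=\exp\sum_{j\in S}c_j\ell(u_j)$. By (4), $1-sm_R=(1-sm)(1+\varepsilon_iu_i)$. Since $g(\rho)/\rho$ is nonincreasing, the integrand of $B(R)$ is at least
$$\frac{W(s)}{1-sm}\;e^{-c_i\ell(u_i)}(1+\varepsilon_iu_i)^{-d_R} \tag{6}$$
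when $x_i>0$, and at most (6) when $x_i<0$.

For $u_i>0$, the product of the last two factors in (6) is at least $e^{-c_iu_i-\pi_iu_i}=\ell'(u_i)$. For $u_i<0$, Bernoulli's inequality $1+\varepsilon_iu_i\ge(1+u_i)^{\varepsilon_i}$ shows that it is at most $(1+u_i)^{-1}=\ell'(u_i)$. As $du_i/ds=x_i/(1-sm)^2$, we obtain
$$\sum_{i\in S}c_ix_iB(S\setminus i)\ge\int_0^1(1-sm)W'\,ds=(1-m)W(1)-1+m\int_0^1W\,ds\ge-1 .$$

*Part 3.* Only terms with $x_i>0$ can be infinite, so we may assume that all terms are finite. Let $x^*=\max_{j\in S}x_j\in(0,m]$, and now put
$$W(t)=\prod_{j\in S}(1-y_j)^{c_j},\qquad y_j=tx_j,\qquad 0\le t\le1/x^*.$$
Then $W(0)=1$, $W(1/x^*)=0$ and $W(t)\le e^{-tT}$.

Let $J(R)$ denote the integral in $A(R)$. Substituting $t/(1-\varepsilon_itx_i)$ for its variable of integration gives
$$J(R)\ge\int_0^{1/x^*}W(t)\,(1-y_i)^{-c_i}(1-\varepsilon_iy_i)^{-d_R-1}\,dt .$$
Equality holds when $x_i<0$, because a unit attaining $x^*$ then remains in $R$.

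For $y_i<0$, the factor multiplying $W$ is at most $1/(1-y_i)$, by Bernoulli's inequality. For $y_i>0$, it is at least
$$e^{y_i}\ge1+y_i=\frac1{1-y_i}-\frac{y_i^2}{1-y_i}.$$
We also have
$$W\sum_i\frac{c_ix_i}{1-y_i}=-W',\qquad W\sum_i\frac{c_iy_i^2}{1-y_i}=-tW'-tTW .$$
Using $x_i\le m$ and integrating by parts, we get
$$\sum_ic_ix_iJ(S\setminus i)\ge1-m\int_0^{1/x^*}W(t)(1-tT)\,dt\ge1-m\int_0^{1/T}e^{-tT}(1-tT)\,dt=1-\frac m{eT}.$$
By (5), the remaining terms of $A$ contribute at least $m/(eT)$. □

**Proposition 3.** *Let $z\in[0,1)^N$, $0<\alpha<1$ and $\beta=\alpha/(1-\alpha)$. The event*
$$\mathcal E=\{T_S>0,\ \text{ and }\ A(S\setminus i)\le\beta B(S\setminus i)\ \text{ for all } i\in S\text{ with }x_i>0\}$$
*has probability at most $\alpha$.*

**Proof.** Take $h=\min\{A,\beta B\}=\beta\omega B$, where $\omega=\min\{1,A/(\beta B)\}$. Let $\Phi(S)=\sum_ic_ix_ih(S\setminus i)$. By Part 1 of Proposition 2, $x_i(\omega(S\setminus i)-\omega(S))\ge0$. Part 2 then gives, for every $S$,
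$$\Phi(S)\ge\beta\omega(S)\sum_ic_ix_iB(S\setminus i)\ge-\beta .$$
On $\mathcal E$ we have $h=A$ in the terms with $x_i>0$, and $h\le A$ in the others. Part 3 therefore gives $\Phi(S)\ge1$ on $\mathcal E$. By Proposition 1,
$$0=E\Phi\ge P(\mathcal E)-\beta\,(1-P(\mathcal E)),$$
which is the claim. □

## 3. The confidence factors

From now on $\alpha\le0.05$. Thus $r>1.644$ and $F(0)=\log(1/\alpha)>2.99$.

**Proposition 4.** *$F$ is increasing and concave. For all $v\ge0$,*
$$F(v)-F(0)\le2vF'(v), \tag{7}$$
$$1.64\sqrt{v+\tfrac12}+1.4\le F(v)\le r\sqrt v+\log(1/\alpha). \tag{8}$$

**Proof.** Put $a=v+1$ and $p=v+\frac12$, and let $f$ be the gamma density with shape $a$. We use the standard digamma inequalities
$$\log a-\frac1{2a}-\frac1{12a^2}<\psi(a)<\log a-\frac1{2a},\qquad \psi(a)>\log p .$$
A log-concave variable exceeds its mean with probability at least $1/e$, so $\lambda=\lambda(v)>a$. Implicit differentiation gives $\lambda'=L(\lambda)$, where
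$$f(x)L(x)=\int_x^\infty(\log t-\psi(a))f(t)\,dt .$$

*Bounds on $L$.* For $x>b>0$, let $\phi_b(x)=\log(x/b)/(x-b)$. Then
$$-\frac{(xf\phi_b)'}{f}=\log\frac xb+(b-a)\phi_b-x\phi_b' . \tag{9}$$
Moreover,
$$\frac{\phi_b}2\le-x\phi_b'=\int_0^\infty\frac{dy}{(b+xy)(1+y)^2}\le\frac1{2b}.$$
The first inequality holds because $\sqrt{xb}\,\phi_b=y/\sinh y$, with $y=\frac12\log(x/b)$, decreases in $x$.

Hence (9) is at most $\log x-\psi(a)$ for $b=a$, and at least $\log x-\psi(a)$ for $b=p$. Multiplying by $f$ and integrating over $(x,\infty)$ gives
$$x\phi_a(x)\le L(x)\le x\phi_p(x),\qquad x>a. \tag{10}$$
Since $y/(1-e^{-y})\ge1+y/2$, the lower bound yields
$$F'(v)\ge\tfrac12\log(\lambda/a)>0 . \tag{11}$$

*The lower bound in (8).* By the upper bound in (10), $\lambda-p-p\log(\lambda/p)$ is nonincreasing in $v$. Its limit is $r^2/2$, by the central limit theorem. We thus have the following inequality, of the type studied in [18]:
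$$\lambda-p-p\log(\lambda/p)\ge r^2/2>4/3 . \tag{12}$$
Differentiation shows that $\delta-\log(1+\delta)\le q^2/2$ for $\delta=q+q^2/3$ and $q\ge0$. Taking $q=r/\sqrt p$ gives $\lambda\ge p+r\sqrt p+r^2/3$, which implies the lower bound in (8).

*Concavity.* Regard $L$ as a function of $(x,v)$, and put $M=L_v+LL_x$, so that $F''(v)=M(\lambda,v)$. Applying $\partial_v+L\partial_x$ to the equation $L_x=(1-v/x)L-\log x+\psi(a)$ gives
$$(fM)_x=f\,\big[L_x^2+\psi'(a)-2y+vy^2\big],\qquad y=L/x . \tag{13}$$
The function $L$ and its first derivatives are $O(\log x)$ as $x\to\infty$, so $fM\to0$. It therefore suffices to show that the bracket in (13) is nonnegative for $x\ge\lambda$.

Define $\eta>0$ by $p(e^\eta-1-\eta)=4/3$. Then $\eta<1.7$, since $p\ge\frac12$, and $\lambda\ge pe^\eta$ by (12). For $x\ge\lambda$, (10) gives
$$y\le\phi_p(pe^\eta)=\frac1{p+\Delta},\qquad \Delta=\frac4{3\eta}.$$
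The function $2y-vy^2$ increases on this range. Also,
$$\psi'(a)=\sum_{j\ge1}\frac1{(v+j)^2}\ge\sum_{j\ge1}\frac1{(v+j-\frac38)(v+j+\frac58)}=\frac1{v+\frac58}.$$
At $y=1/(p+\Delta)$, the inequality $2y-vy^2\le1/(v+\frac58)$ is equivalent to $\Delta^2-\Delta/4-1/16\ge5p/8$. This holds because
$$\Delta^2-\frac\Delta4-\frac1{16}=\frac4{3\eta^2}\Big(\frac43-\frac\eta4-\frac{3\eta^2}{64}\Big)\ge p\,\frac{12+4\eta+\eta^2}{24}\cdot\frac{4-\eta}3=p\,\frac{48+4\eta-\eta^3}{72}\ge\frac{2p}3 .$$

*Inequality (7).* Log-concavity of $f$ gives $\alpha\le f(\lambda)\lambda/(\lambda-v)$. Equivalently,
$$F(v)-F(0)\le v\log\frac\lambda a+\log\frac{1+v/F(v)}{\gamma(v)},\qquad \gamma(v)=\Gamma(a)(e/a)^v .$$
Now $\gamma(0)=1$ and $(\log\gamma)'=\psi(a)-\log a+1/a\ge\frac1{2a}-\frac1{12a^2}$. Hence
$$\gamma(v)\ge\sqrt a\,\Big(1-\frac v{12a}\Big)\ge1+\tfrac56(\sqrt a-1).$$
The lower bound in (8) implies $F(v)\ge\frac65(\sqrt a+1)$, so $1+v/F(v)\le\gamma(v)$. Together with (11), this proves (7).

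Finally, (7) says that $(F(v)-F(0))/\sqrt v$ is nondecreasing. Its limit is $r$, which gives the upper bound in (8). □

## 4. From the test to the bounds

Let $k(s)=s+\log(1-s)$ for $s<1$. The ratio $k(s)/s^2=-\int_0^1y(1-sy)^{-1}dy$ is decreasing, a fact used for martingale inequalities in [6]. For $\tau>0$ and $v\ge0$, define
$$A_0(\tau,v)=\int_0^\infty e^{-\tau t+vk(-t)}dt,\qquad B_0(\tau,v)=\int_0^1e^{\tau s+vk(s)}ds .$$
The substitution $x=(\tau+v)(1-s)$, with $s=-t$ in $A_0$, shows that $A_0/(A_0+B_0)$ is the probability that a gamma variable with shape $v+1$ exceeds $\tau+v$. Therefore
$$A_0(\tau,v)\le\beta B_0(\tau,v)\ \text{ for }\tau\ge F(v),\quad\text{with equality at }\tau=F(v). \tag{14}$$

Given a set $R$ and $m\in[0,1)$, write
$$T=\sum_{j\in R}c_j(m-z_j),\qquad V=\sum_{j\in R}c_j(m-z_j)^2 .$$
For $x\ge-1$ and $t\ge0$ with $tx<1$, we have $k(tx)\le x^2k(-t)$. Thus, if $T>0$,
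$$A(R,m)\le A_0(T,V)+\frac m{eT^2}. \tag{15}$$

We shall also use $-t^2/2\le k(-t)\le0$, and the integrals $I_j(\rho)=\int_0^\infty y^je^{-y-\rho y^2/2}dy$ for $\rho\ge0$. Integration by parts gives $I_0+\rho I_1=1$, $I_1+\rho I_2=I_0$ and $I_2\le2I_1$. Consequently,
$$I_0(\rho)\ge\frac1{1+\rho},\qquad I_1(\rho)\ge\frac1{1+3\rho}. \tag{16}$$

**Proposition 5.** *If $T-m\ge F(V)$, then $A(R,m)\le\beta B(R,m)$.*

**Proof.** The substitution $t=s/(1-sm)$ gives
$$B(R,m)=\int_0^{1/(1-m)}\exp\Big(\sum_{j\in R}c_j\ell\big(t(m-z_j)\big)\Big)\frac{dt}{1+tm}.$$
For $0\le t<1$ and $|x|\le1$, we have $\ell(tx)\ge tx+x^2k(t)$. For $x<0$ this follows from the monotonicity of $k(s)/s^2$, and for $x\ge0$ from $1-e^{-u}\ge u-u^2/2$. Since $1/(1+tm)\ge e^{-tm}$, it follows that $B(R,m)\ge B_0(T-m,V)$.

By (8), $V/T^2\le1.64^{-2}$. Hence (16) gives
$$A_0(T-m,V)-A_0(T,V)\ge\frac m{T^2}\,I_1(V/T^2)\ge\frac m{eT^2}.$$
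By (15), $A(R,m)\le A_0(T-m,V)$. Now apply (14). □

The next comparison needs more care, because the Stringer bound leaves no slack in the Poisson limit.

**Proposition 6.** *Let $v=\sum_{j\in R}z_j^2$. If $T+m\ge F(v)$, then $A(R,m)\le\beta B(R,m)$.*

**Proof.** Lowering $m$ increases $A/B$, so we may assume $T+m=\tau:=F(v)$. Put
$$C=\sum_{j\in R}c_j,\qquad G=(C+1)m^2+\sum_{j\in R}\pi_jz_j^2 .$$
Since $0<T\le Cm$,
$$G\ge m\tau,\qquad v-V=G-m^2-2mT\le G-m\tau . \tag{17}$$
Write $A_0,B_0$ for the values at $(\tau,v)$, so that $A_0=\beta B_0$. We compare $A/A_0$ and $B/B_0$ through $G$.

Let $\kappa\in[0.728,1]$ be any lower bound for $\tau A_0$. Such bounds exist because, by (16) and (8),
$$\tau A_0\ge\frac1{1+v/\tau^2},\qquad \frac v{\tau^2}\le\Big(\frac{1-1.4/\tau}{1.64}\Big)^2-\frac1{2\tau^2}. \tag{18}$$

*Upper bound for $A$.* The function $T\mapsto TA_0(T,V)$ is nondecreasing, and $|\partial_vA_0(\tau,v)|\le\tau^{-3}$. Put $\theta=m/\tau$ and $q=\tau/T$, so that $q=1+q\theta$ and $q\le\tau/(\tau-1)$. Then (15) and (17) give
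$$\frac{A(R,m)}{A_0}\le1+\theta\Big(q+\frac{q^2}{e\kappa}\Big)+\Big(\frac G{\tau^2}-\theta\Big)\frac q\kappa\le1+\frac G{\tau^2}\Big(q+\frac{q^2}{e\kappa}\Big). \tag{19}$$
The last step uses $G/\tau^2\ge\theta$ and $1-\kappa\le q/e$.

*Lower bound for $B$.* Put $w=sm$, $u=w/(1-w)$ and $H=1-w-e^{-u}\ge0$. Since $g(\rho)/\rho$ is nonincreasing,
$$g\Big(\frac{1-sz_j}{1-w}\Big)\ge(1-sz_j)\,g(1+u)=(1-sz_j)e^{w+H}.$$
Also $c_jk(sz_j)\ge z_j^2k(s)+\pi_js^2z_j^2/2$. So the logarithm of the integrand of $B(R,m)$ is at least
$$\tau s+vk(s)+\frac{s^2}2\sum_{j\in R}\pi_jz_j^2+CH-k(w). \tag{20}$$

We claim that
$$e^{CH-k(w)}\ge1+(C+1)w^2/2 . \tag{21}$$
Let $Z=1-(1+u)e^{-u}$. This function increases with $w$, and $e^{-k(w)}H=e^{-w}Z$.

First we check that $Z\ge w^2e^w/2$ for $w\le4/5$. With $\rho=1+u$, the derivatives of the two sides with respect to $w$ are $w\rho^3e^{1-\rho}$ and $w(1+w/2)e^w\le we^{3w/2}$. The function
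$$3\log\rho+1-\rho-\tfrac32(1-1/\rho)$$
vanishes at 1, first increases and then decreases on $[1,4]$, and is positive at 4. This settles $w\le3/4$. On $[3/4,4/5]$ we have $Z\ge1-4e^{-3}>0.8>w^2e^w/2$. Inequality (21) for $w\le4/5$ now follows from $e^{CH}\ge1+CH$ and $e^{-k(w)}\ge1+w^2/2$.

For $w\ge4/5$, we have $e^{-k(w)}>2.24$ and $e^{-w}Z>1/3$. The tangent bound $e^{CH}\ge\sqrt e\,(CH+\frac12)$ shows that the left side of (21) exceeds $1.8+0.54C$. This proves (21).

By (20) and (21),
$$B(R,m)\ge\int_0^1e^{\tau s+vk(s)}\big(1+Gs^2/2\big)\,ds .$$
Under the density $e^{\tau s+vk(s)}/B_0$, the variable $y=\tau s$ has density at most $e^y/(19\kappa)$, because $\tau B_0=\tau A_0/\beta\ge19\kappa$. It therefore stochastically dominates the law with density $e^y/(19\kappa)$ on $[0,b]$, where $b=\log(1+19\kappa)$. Computing the second moment of that law gives
$$\frac{B(R,m)}{B_0}\ge1+\frac G{\tau^2}\,\zeta(\kappa),\qquad \zeta(\kappa)=1+\frac{(1+19\kappa)\,b(b-2)}{38\kappa}. \tag{22}$$

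*Comparison.* It remains to check that $q+q^2/(e\kappa)\le\zeta(\kappa)$ for $\tau\ge2.99$. Table 1 does this on four intervals. The last expression in (18) increases with $\tau$, so $\kappa$ is obtained at the right endpoint of each interval. The bound $q\le\tau/(\tau-1)$ is taken at the left endpoint.

**Table 1.** Comparison of (19) and (22).

| Range of $\tau$ | $\kappa$ | $q+q^2/(e\kappa)$ is at most | $\zeta(\kappa)$ is at least |
|---|---|---|---|
| $[2.99,\,3.2]$ | 0.935 | 2.40 | 2.44 |
| $[3.2,\,3.7]$ | 0.900 | 2.32 | 2.37 |
| $[3.7,\,5.5]$ | 0.840 | 2.20 | 2.24 |
| $[5.5,\,\infty)$ | 0.728 | 1.98 | 2.00 |

Hence $A(R,m)/B(R,m)\le A_0/B_0=\beta$. □

**Proof of Theorem 1.** Assume first that all $z_j<1$. We show that a sample violating (2) or (3) belongs to $\mathcal E$. In either case $T_S>0$. Let $R=S\setminus i$, where $x_i>0$.

If (2) fails, then
$$T_R+m_R=\mu-\sum_{j\in R}z_j\ge T_S>F\Big(\sum_{j\in R}z_j^2\Big),$$
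and Proposition 6 applies with $m=m_R$.

Suppose (3) fails. Put $V_D=\sum_{j\in D}c_j(m_D-z_j)^2$, so that $V_S=\hat V+T_S^2/d_S$. By (4) and $x_i\le m_S$,
$$T_R-m_R\ge T_S-2m_S>F(V_S).$$
In particular $T_R>0$, so $\sum_{j\in R}c_j(m-z_j)^2$ increases for $m\ge m_R$. As $m_S>m_R$, we get $V_R\le V_S$, and Proposition 5 applies.

Proposition 3 now gives the theorem for $z\in[0,1)^N$. For general $z$, replace $z$ by $(1-\delta)z$. There are finitely many samples, and each strict violation persists for small $\delta>0$. □

**Proof of Theorem 2.** *Part 1.* For fixed $v$, the function $j\mapsto F(j)+2(v-j)F'(v)-F(v)$ is concave. It vanishes at $j=v$ and is nonnegative at $j=0$ by (7), so it is nonnegative on $[0,v]$. Hence $(F(v)-F(j))/\sqrt{v-j}$ is nondecreasing in $v>j$. That is,
$$F(j+\theta^2w)-F(j)\le\theta\,\big(F(j+w)-F(j)\big),\qquad w\ge0,\quad 0\le\theta\le1 . \tag{23}$$

The inequality $U_Q\le U_{\rm St}$ reads
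$$F\Big(\sum_iz_{(i)}^2\Big)\le F(0)+\sum_iz_{(i)}\big(F(i)-F(i-1)\big).$$
We use downward induction on the number $j$ of entries equal to 1. If all other entries vanish, equality holds. Otherwise, divide those entries by $\theta=z_{(j+1)}$. The new vector has more entries equal to 1, so it satisfies the inequality. Then (23) gives the inequality for the original vector.

*Part 2.* Inequality (2) is $\mu\le U_Q$. By (8) and $m_S\le1$, inequality (3) implies $T\le K+r\sqrt{\hat V+T^2/d_S}$, where again $T=\mu-\hat\mu$. Solving for $T$ gives $\mu\le U_H$.

*Part 3.* The limit theory needed here is classical [1,8], but it also follows quickly from Proposition 1. We have
$$\sigma^2\le d\le\sum_{j\in S}c_j+\sum_{j\notin S}\pi_j=2d_S .$$
Taking $h(R)=T_R$ and using (4) gives
$$ET^2=E\sum_{i\in S}c_i(1-\varepsilon_i)x_i^2\le E\hat V+\frac2dET^2\le\sigma^2+\frac2dET^2 . \tag{24}$$
Thus $ET^2\le2\sigma^2$ once $d\ge4$. The same argument applies to arbitrary real values $y_i$, and gives $\operatorname{Var}\sum_{i\in S}y_i\le2\sum_i\pi_iy_i^2$.

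Apply this to $y_i=c_i(z_i-\tilde z)^2$ and to $y_i=c_i(z_i-\tilde z)$. The two sample sums have means $\sigma^2$ and 0, and variances at most $2\sigma^2$. Since
$$\hat V=\sum_{i\in S}c_i(z_i-\tilde z)^2-\frac1{d_S}\Big(\sum_{i\in S}c_i(z_i-\tilde z)\Big)^2,$$
both $\hat V/\sigma^2$ and $V_S/\sigma^2$ tend to 1 in $L^1$. As $\varepsilon_i\le2/d$, the equality in (24) gives $\operatorname{Var}\hat\mu/\sigma^2\to1$. This proves the first limit.

Finally, take $h(R)=\varphi(T_R/\sigma)$, where $\varphi$ has bounded first and second derivatives. Taylor's formula and $|x_i|\le1$ give
$$E\big[(T/\sigma)\varphi(T/\sigma)-\varphi'(T/\sigma)\big]\to0 .$$
By Stein's characterization of the normal law [5], $T/\sigma$ is asymptotically standard normal. The second limit follows. □

## 5. Discussion

The coverage guarantee for $U_{\rm St}$ and $U_Q$ cannot be raised. Take equal $\pi_i$ and taints in $\{0,1\}$, and let $n\to\infty$ with $n/N\to0$. If $\mu$ tends to a value just above $\lambda(0)$, the probability of finding no error tends to a value just below $\alpha$. Both bounds fail on that event.

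Some condition on the design is also needed. Split $Mn$ units into $M$ blocks of size $n$, and select one block at random. If one block has all taints equal to 1 and the others have no errors, then $\mu=n/M$. For $n>M\lambda(0)$, the Stringer bound fails with probability at least $1-1/M$. Correct inclusion probabilities alone therefore do not ensure coverage.

The theorems cover both choices of $\pi$ considered in [4]. When no error is found, the bound $U_Q$ on the monetary scale is $I\log(1/\alpha)$, and the capping rule minimizes it. Indeed, any feasible vector with interval $I'$ satisfies $\pi_i\ge\min\{1,X_i/I'\}$ for all units, including those set aside. The capping rule attains equality in all these constraints, with the same total sample size.

The restriction $\alpha\le0.05$ is used in Sections 3 and 4, and we do not claim that it is best possible. Applying the results to $1-z$ gives lower bounds, and hence two-sided intervals at confidence 90% or more. We have not proved the corresponding statements for conditional Poisson or pivotal sampling, or for the Stringer bound with binomial factors.
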